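# A Distributed Newton Method with Optimal Oracle Complexity and Amortized Hessian Communication over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a convex sum with Lipschitz gradient and Hessian over a network of diameter $D$ whose links carry $O(1)$ vectors of $\mathbb R^n$ per round. Uribe and Jadbabaie reached accuracy $\varepsilon$ with $O(\varepsilon^{-1/3})$ second-order oracle calls per agent. We give a randomized method with the optimal $O(\varepsilon^{-2/7})$ calls and $\tilde O(D\varepsilon^{-2/7}+n\varepsilon^{-1/7})$ rounds. A variant uses $\tilde O(\varepsilon^{-2/7})$ calls and $\tilde O(D\varepsilon^{-3/10}+n)$ rounds. The corresponding round counts for near-optimal lazy-Hessian methods are $\tilde O(D\varepsilon^{-2/7}+n\varepsilon^{-2/7})$ and $\tilde O(D\varepsilon^{-1/3}+n)$. The gain comes from using the transmitted curvature to shrink an ellipsoid that contains the minimizer.

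## 1 Introduction

The centralized complexity of convex minimization with a Lipschitz Hessian is settled. Monteiro and Svaiter [3] obtained $\tilde O(\varepsilon^{-2/7})$ second-order calls, the logarithm was removed in [4, 5], and the result matches the lower bound of [6].

Over a network, one must also pay for moving second-order information. Consider
$$\min_{x\in\mathbb R^n}\Big\{f(x)\triangleq\sum_{i=1}^m f^i(x)\Big\},\tag{1}$$
where only agent $i$ can evaluate $f^i$. The main theorem of Uribe and Jadbabaie [1] gives $O(\varepsilon^{-1/3})$ oracle calls per agent using vector messages. As computed in [2], their method needs $\tilde O(\sqrt\chi\,\varepsilon^{-11/6})$ rounds, where $\chi$ is the condition number of the graph Laplacian.

One can reach the optimal oracle count by summing Hessians along a spanning tree, but each Hessian then occupies the links for $n$ rounds. Lazy-Hessian methods send fewer matrices and take more sequential steps. Zhang, Chen, Liu and Zhang [7] determined that trade-off, up to logarithms, for deterministic methods that query single gradients and whole Hessians.

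We go below their trade-off by sending only the part of each Hessian that is large in a metric learned during the run. A direction of large curvature gives a quadratic lower bound on $f$, and adding this bound to the estimate sequence enlarges the metric. The determinant of the metric is bounded, which limits the total number of directions sent.

The *main contributions* are:

- A method with $O(\varepsilon^{-2/7})$ oracle calls per agent whose Hessian sketches cost as much as $\tilde O(\varepsilon^{-1/7})$ matrices. This is the square root of the number of Hessians evaluated.
- A trade-off that lowers this cost to $\tilde O(1)$ matrices, with $\tilde O(\varepsilon^{-3/10})$ sequential aggregations and $\tilde O(\varepsilon^{-2/7})$ oracle calls.
- A bound on the total rank of the sketches used by an accelerated method. It needs no similarity, spectral decay or strong convexity assumption.

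| Method | Oracle calls per agent | Rounds with vector messages |
|---|---|---|
| Uribe and Jadbabaie [1] | $\varepsilon^{-1/3}$ | $\sqrt\chi\,\varepsilon^{-11/6}$ |
| Agafonov et al. [2], convex case | $\varepsilon^{-1/2}$ | $\sqrt\chi\,n\,\varepsilon^{-1/2}$ |
| [4, 5] on a spanning tree | $\varepsilon^{-2/7}$ | $D\varepsilon^{-2/7}+n\varepsilon^{-2/7}$ |
| [7] on a spanning tree, $\frac27\le\theta\le\frac13$ | $\varepsilon^{-\theta}$, mostly gradients | $D\varepsilon^{-\theta}+n\varepsilon^{-(2-6\theta)}$ |
| **Theorem 2.3**, $\frac27\le\theta\le\frac3{10}$ | $\varepsilon^{-2/7}$ | $D\varepsilon^{-\theta}+n\varepsilon^{-(3-10\theta)}$ |

The table omits logarithms and counts a matrix as $n$ vectors. Every connected graph has $D=O(\sqrt\chi\log m)$ [8].

Section 2 states the model and the theorem. Section 3 analyzes the sketches, and Sections 4 and 5 prove the two parts of the theorem. Section 6 gives a lower bound. Sections 7 and 8 discuss related work and conclude.

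**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_B^2=u^\top Bu$. The tangent of $f$ at $p$ is $T_p(x)=f(p)+\langle\nabla f(p),x-p\rangle$, and $V(x,p)=f(x)-T_p(x)$. A star on a function denotes its minimum value. Constants in $O(\cdot)$ are absolute.

## 2 Problem Statement, Algorithm, and Main Result

The agents are the nodes of a fixed, connected, undirected graph of diameter $D\ge1$. In one round, each edge carries $O(n)$ real numbers. An *oracle call* gives agent $i$ the value, gradient and Hessian of $f^i$ at one point. Arithmetic is exact, and other local computation is not counted.

**Assumption 2.1.** Each $f^i$ is twice differentiable. The sum $f$ is convex on $\mathbb R^n$, has $M_1$-Lipschitz gradient and $M_2$-Lipschitz Hessian, and has a minimizer with $\|x^*\|\le R$. The bounds $M_1,M_2,R$ are known.

In [1], convexity and smoothness are required of every $f^i$, on a compact set with a minimizer in its interior. We require them only of the sum, but on the whole space.

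Fix any agent as the *root* and build a breadth-first tree by flooding, in $O(D)$ rounds.

**Definition 2.2.** In an *exchange of width $b$*, the root announces $b$ pairs $(x,v)$ and receives $\nabla f(x)$ and $\nabla^2f(x)v$ for each pair. The *volume* of a run is the sum of the widths of its exchanges.

The pairs travel down the tree one after another, and partial sums travel up in the same way. An exchange therefore takes $O(D+b)$ rounds. An agent calls its oracle only when $x$ is new.

For accuracy $\varepsilon$ and failure probability $\beta\in(0,1)$, put
$$\kappa=\frac{M_2R^3}{\varepsilon},\qquad M=\max\Big\{1,\frac{M_1}{M_2R}\Big\},\qquad \Lambda=c_0+\log_2\frac{nM\kappa}{\beta},$$
where $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides fixed powers of $\Lambda$.

**Theorem 2.3 (Main Result).** *Let Assumption 2.1 hold and let $\kappa\ge1$. With probability at least $1-\beta$, Algorithm 1 gives all agents the same point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$, at the following cost.*

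*(a) With Newton steps (Algorithm 3), it uses $O(\kappa^{2/7})$ oracle calls per agent, $\tilde O(\kappa^{2/7})$ exchanges, and volume $\tilde O(\kappa^{2/7}+n\kappa^{1/7})$.*

*(b) With long steps (Algorithm 4) and any $\theta\in[\frac27,\frac3{10}]$, it uses $\tilde O(\kappa^{2/7})$ oracle calls per agent, $\tilde O(\kappa^\theta)$ exchanges, and volume $\tilde O(\kappa^\theta+n\kappa^{3-10\theta})$.*

Part (b) takes $\tilde O(D\kappa^\theta+n\kappa^{3-10\theta})$ rounds. Balancing the two terms over the allowed $\theta$ gives
$$\tilde O\big(D\kappa^{2/7}+D^{10/11}n^{1/11}\kappa^{3/11}+n\big).$$
On the same tree, [7] gives $\tilde O(D\kappa^{2/7}+D^{6/7}n^{1/7}\kappa^{2/7}+n)$. Our bound is never larger, up to logarithms. It is polynomially smaller when $n/D=\kappa^s$ with $0<s<1/3$.

From now on we replace $f(x)$ by $f(Rx)/(M_2R^3)$. Then $\|x^*\|\le1$, the Hessian is $1$-Lipschitz, $0\preceq\nabla^2f\preceq MI$, and the target accuracy is $1/\kappa$.

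The method runs in epochs, each of which halves a bound $E$ on the optimality gap. An epoch has an integer parameter $K\ge1$, specified by the step routine, and uses
$$a=\frac1{EK},\qquad \mu=EK^2,\qquad \Delta=\frac{E}{24K}.$$

**Definition 2.4.** A *step* at a point $x$ in a metric $B\succeq I$ is a tuple $(\gamma,\tilde y,\ell,q)$. Here $\gamma\in(0,1]$, $\tilde y\in\mathbb R^n$, $\ell$ is affine, $q$ is a convex quadratic function, and
$$\ell\le f,\qquad \ell\le q,\qquad q(x^*)\le f^*.$$
Its *surplus* is
$$\sigma=\gamma\big(\ell(x)-f(\tilde y)\big)-\frac{\gamma^2}{2\mu}\|\nabla\ell\|_{B^{-1}}^2 .$$
The step is *admissible* if $\|\tilde y-x\|\le3/K$, $\sigma\ge-\Delta$, and $\sigma\ge\Delta$ whenever $\gamma<1$.

> **Algorithm 1: Accelerated Newton Method with a Learned Metric** (run by the root)
>
> 1. Obtain $\nabla f(0)$ and $\nabla^2f(0)$ in one exchange of width $n$. Let $y$ be the least-norm minimizer of the second-order Taylor polynomial over the unit ball.
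> 2. For $E=1,\frac12,\frac14,\dots$, while $E>1/\kappa$, run an *epoch*. Set $A=1/E$, $z=0$, $B=I$, and repeat while $A<5/E$:
>    - Set $x=(Ay+az)/(A+a)$ and compute a step $(\gamma,\tilde y,\ell,q)$ at $x$ in the metric $B$.
>    - Set $A_+=A+\gamma a$ and $y_+=\big((1-\gamma)Ay+\gamma(A+a)\tilde y\big)/A_+$.
>    - Set $z_+=\arg\min_w\{\frac12\|w-z\|_B^2+\gamma a\,q(w)\}$ and $B_+=B+\gamma a\nabla^2q$.
>    - Replace $(A,y,z,B)$ by $(A_+,y_+,z_+,B_+)$.
> 3. Broadcast $\hat x=y$.

The damping by $\gamma$ is due to Carmon et al. [5]. Our additions are the quadratic model $q$ and the resulting update of $B$.

*Proof sketch (Theorem 2.3).* An epoch takes $O(K)$ admissible steps. A step is computed in few exchanges once the root knows the $k$ directions in which the Hessian is large relative to $B$. Learning them costs volume $\tilde O(k+1)$. In part (a), including them in $q$ increases $\log\det B$ by $\Omega(kE^{1/7})$. Since $\log\det B=O(n\Lambda)$, the ranks in an epoch sum to $\tilde O(nE^{-1/7})$. Part (b) takes fewer and longer steps, so each sketch receives more weight. ∎

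## 3 Distributed Low-Rank Approximation of the Hessian

If $B\succeq I$, then in the coordinates $B^{1/2}x$ the Hessian of $f$ is still $1$-Lipschitz and bounded by $MI$. The phrase "take $B=I$" refers to this change of coordinates.

### 3.1 Sketching over the Network

The following routine combines randomized subspace iteration [9] with a Nyström approximation, as used for preconditioning in [10].

> **Algorithm 2: Sketch$(p,B,\delta)$**
>
> Write $H=\nabla^2f(p)$, $X=B^{-1/2}HB^{-1/2}+\delta I$ and $t=\lceil10\Lambda\rceil$. Start with an empty matrix $S$. For $b=1,2,4,\dots$, capped at $n$:
>
> 1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times b}$. Compute a basis $U$ of the range of $B^{-1/2}X^t\Omega$ with $U^\top BU=I$, and compute $HU$.
> 2. If $b=n$ or $U^\top HU\not\succeq\delta I$, return $S$ and $\hat H=HU(U^\top HU)^\dagger U^\top H$. Otherwise set $S=U$.

**Lemma 3.1.** *Let $k$ be the number of columns of the returned $S$. Algorithm 2 uses $O(\Lambda^2)$ exchanges of width at most $2k+1$, and*
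$$S^\top BS=I,\qquad S^\top\nabla^2f(p)S\succeq\delta I.\tag{2}$$
*Outside an event of probability at most $2^{-3\Lambda}$ per draw of $\Omega$,*
$$0\preceq\hat H\preceq H\preceq\hat H+36\delta B.\tag{3}$$

*Proof.* The cost and (2) follow from the stopping rule. For (3), take $B=I$. We have $\hat H=H^{1/2}\Pi H^{1/2}$, where $\Pi$ projects onto the range of $H^{1/2}U$. Hence $0\preceq\hat H\preceq H$ and
$$v^\top(H-\hat H)v=\min_{u\in\operatorname{range}U}\|v-u\|_H^2.\tag{4}$$
This proves (3) if the final $b$ equals $n$. Suppose $b<n$.

Work in an eigenbasis of $X$, with eigenvalues $\xi_1\ge\dots\ge\xi_n$. Split the coordinates into the first $b$ and the rest, giving blocks $X_1,X_2$ and $\Omega_1,\Omega_2$. Put $\zeta=2^{-3\Lambda}$.

The distance from a row of $\Omega_1$ to the span of the other rows is the absolute value of a standard Gaussian. The inverse squares of these distances sum to $\|\Omega_1^{-1}\|_F^2$. A union bound and Markov's inequality give, with probability at least $1-\zeta$,
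$$\|\Omega_1^{-1}\|\le2n^{3/2}/\zeta,\qquad\|\Omega_2\|\le2n/\zeta,$$
and hence $\|\Omega_2\Omega_1^{-1}\|\le2^{t-1}$.

The range of $U$ is $\{(w,Zw):w\in\mathbb R^b\}$, where $Z=X_2^t\Omega_2\Omega_1^{-1}X_1^{-t}$. A submatrix of $Z$ has norm at most $1/2$ if its rows correspond to eigenvalues at most $s$ and its columns to eigenvalues at least $2s$.

Suppose $\xi_b\ge8\delta$. Then every unit $u$ in the range has a component of norm at most $1/2$ along eigenvalues below $4\delta$. So $u^\top Xu\ge3\delta$ and $u^\top Hu\ge2\delta$, contradicting the stopping rule. Thus $\xi_b<8\delta$.

Given a unit $v$, let $w$ be its component along eigenvalues at least $16\delta$, and let $u=(w,Zw)$. Then $\|Zw\|\le1/2$. The vector $v-u$ has norm at most $3/2$ and lies along eigenvalues below $16\delta$. So (4) is at most $36\delta$. ∎

Until a draw fails, the counts in Sections 4 and 5 bound the number of draws by $O(\kappa\Lambda^8)$. Since $2^{-\Lambda}\le\beta/\kappa$, the probability of any failure is at most $\beta$. We assume below that none occurs.

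### 3.2 Communication Complexity of the Sketches

For $H=\nabla^2f(p)$ and $S$ of full column rank, define, in the original coordinates,
$$C(p,S)=\tfrac12HS\big(S^\top(H+24I)S\big)^{-1}S^\top H .$$
Set $C(p,S)=0$ if $S$ is empty. The root can form this matrix from $S$ and $HS$.

**Lemma 3.2.** *We have $0\preceq C(p,S)\preceq MI$. If $\|x^*-p\|\le24$, then*
$$V(x^*,p)\ge\tfrac12\|x^*-p\|^2_{C(p,S)}.$$

*Proof.* The first claim follows from $C(p,S)\preceq\frac12H(H+24I)^{-1}H\preceq H$. Put $u=x^*-p$. For $\|v\|\le24$, convexity and the Lipschitz Hessian give
$$\begin{aligned}V(x^*,p)&\ge T_{p+v}(x^*)-T_p(x^*)\ge\langle\nabla f(p+v)-\nabla f(p),u-v\rangle\\&\ge\langle Hv,u-v\rangle-\tfrac12\|v\|^2\|u-v\|\ge\langle Hv,u\rangle-v^\top(H+24I)v .\end{aligned}$$
The last expression is maximized over $\mathbb R^n$ at $v=\frac12(H+24I)^{-1}Hu$, whose norm is at most $12$. It is therefore a lower bound on $V(x^*,p)$ for every $v$. Maximizing over the range of $S$ gives the claim. ∎

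Say that a step *certifies $k$ directions at rate $g$* if $\nabla^2q\preceq MI$ and either $k=0$ or the following holds. There are a point $p$, numbers $\alpha,\delta>0$, and a matrix $S$ with $k$ columns satisfying (2), such that
$$\gamma a\nabla^2q\succeq\alpha\,C(p,S),\qquad \frac{\alpha\delta^2}{\delta+24}\ge g.$$

**Theorem 3.3.** *If the steps of an epoch certify $k_1,k_2,\dots$ directions at rate $g\in(0,1]$, then $\sum_tk_t=O(n\Lambda/g)$.*

*Proof.* Consider a step with $k\ge1$, and put $C=C(p,S)$ and $Y=S^\top\nabla^2f(p)S\succeq\delta I$. Since $S^\top S\preceq S^\top BS=I$,
$$S^\top CS\succeq\tfrac12Y(Y+24I)^{-1}Y\succeq\frac{\delta^2}{2(\delta+24)}I .$$
The columns of $B^{1/2}S$ are orthonormal, so eigenvalue interlacing gives
$$\frac{\det B_+}{\det B}\ge\det\big(I+\alpha B^{-1/2}CB^{-1/2}\big)\ge\det\big(I+\alpha S^\top CS\big)\ge(1+g/2)^k .$$
The weights $\gamma a$ of an epoch sum to at most $5/E$, so $B\preceq(1+5M/E)I$ throughout. Taking logarithms and summing over the steps proves the bound. ∎

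## 4 Proof of Theorem 2.3(a): Estimate Sequences with a Learned Metric

Define the potential $\Psi=A(f(y)-f^*)+\frac12\|x^*-z\|_B^2$.

**Lemma 4.1.** *Let an epoch start with $f(y)-f^*\le E$ and $\|y-x^*\|\le21$. As long as the previous steps are admissible, $x$ and $y$ are within distance $21$ of $x^*$, and every step at $x$, admissible or not, satisfies*
$$\sigma+\gamma\big(f(\tilde y)-f^*\big)\le\tfrac52E.\tag{5}$$
*If all steps are admissible, the epoch ends after at most $64K$ steps with $f(y)-f^*\le E/2$.*

*Proof.* Let $\psi^*$ be the minimum of the quadratic function that defines $z_+$. Its Hessian is $B_+$, and $q(x^*)\le f^*$, so
$$\tfrac12\|x^*-z\|_B^2+\gamma af^*\ge\psi^*+\tfrac12\|x^*-z_+\|_{B_+}^2 .$$
We have $q\ge\ell$, $a\ell(z)\ge(A+a)\ell(x)-Af(y)$, and $a^2\le(A+a)/\mu$. Hence
$$\psi^*\ge\gamma a\ell(z)-\tfrac12\gamma^2a^2\|\nabla\ell\|_{B^{-1}}^2\ge(A+a)\big(\sigma+\gamma f(\tilde y)\big)-\gamma Af(y).$$
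Combining the two inequalities gives
$$(1-\gamma)A\big(f(y)-f^*\big)+\gamma(A+a)\big(f(\tilde y)-f^*\big)+\tfrac12\|x^*-z_+\|_{B_+}^2\le\Psi-(A+a)\sigma.\tag{6}$$
By convexity, the left side is at least $\Psi_+$.

Initially $\Psi\le3/2$, and at every step $1/E\le A+a\le6/E$. There are at most $4K$ steps with $\gamma=1$, each raising $\Psi$ by at most $1/(4K)$. Every other step lowers $\Psi$ by at least $1/(24K)$. So $\Psi\le5/2$ throughout, and at most $60K$ steps have $\gamma<1$. Now (6) implies (5), and $A\ge5/E$ gives the final gap.

Finally, $y_+$ is a convex combination of $y$ and $z+\frac{A+a}{a}(\tilde y-x)$. Since $\|z-x^*\|\le\sqrt5$ and $(A+a)/a\le6K$, the latter point is within $\sqrt5+18\le21$ of $x^*$. The distance bounds follow by induction. ∎

Line 1 of Algorithm 1 gives $\|y-x^*\|\le2$ and $f(y)-f^*\le1/3$, because the Taylor error on the unit ball is at most $1/6$. It remains to construct admissible steps and count their cost.

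> **Algorithm 3: Newton Step**, with $K=\lceil2E^{-2/7}\rceil$
>
> Write $H=\nabla^2f(x)$. To *try* a value $\lambda$, call Sketch$(x,B,2\lambda)$. Then run conjugate gradients from $0$, with preconditioner $\hat H+\lambda B$, until the iterate $h_\lambda$ satisfies
> $$\|(H+\lambda B)h_\lambda+\nabla f(x)\|_{B^{-1}}\le\tfrac\lambda4\|h_\lambda\|_B.\tag{7}$$
> Call $\lambda$ *safe* if $\|h_\lambda\|_B\le\lambda/2$.
>
> 1. Try the least $\lambda\in\{\mu,2\mu,4\mu,\dots\}$ with $\lambda^2\ge3\|\nabla f(x)\|_{B^{-1}}$.
> 2. While $\lambda>\mu$, try $\lambda/2$. If it is safe, halve $\lambda$. Otherwise leave the loop.
> 3. Let $S$ be the matrix with the most columns among those returned by the sketches. Return
> $$\gamma=\mu/\lambda,\quad\tilde y=x+h_\lambda,\quad\ell=T_{\tilde y},\quad q=\ell+\tfrac12\|\cdot-\tilde y\|^2_{C(\tilde y,S)}.$$

The *plain* Newton step omits the sketches and the preconditioner and returns $q=\ell$.

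**Lemma 4.2.** *In the setting of Lemma 4.1, for any $E>0$, both versions of the Newton step are admissible. The first value tried is safe, and every safe $\lambda\ge\mu$ satisfies $f(x+h_\lambda)-f^*\le5E\lambda/(2\mu)$.*

*Proof.* Take $B=I$ and let $h^0_\lambda=-(H+\lambda I)^{-1}\nabla f(x)$. By (7), $\|h_\lambda-h_\lambda^0\|\le\|h_\lambda\|/4$, so
$$\tfrac34\|h_\lambda\|\le\|h^0_\lambda\|\le\tfrac54\|h_\lambda\|.\tag{8}$$
For the first value tried, $\|h_\lambda\|\le\frac43\|\nabla f(x)\|/\lambda\le\frac49\lambda$. It is therefore safe, and so is the returned value.

Let $\lambda\ge\mu$ be safe, and put $h=h_\lambda$ and $d=\nabla f(x+h)$. Then
$$\|d+\lambda h\|\le\tfrac\lambda4\|h\|+\tfrac12\|h\|^2\le\tfrac\lambda2\|h\|.$$
Squaring gives $-\langle d,h\rangle\ge\|d\|^2/(2\lambda)+\frac38\lambda\|h\|^2$. So the step $(\mu/\lambda,x+h,T_{x+h},T_{x+h})$ has surplus
$$\sigma\ge\tfrac38\mu\|h\|^2.$$
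Applying (5) to this step gives the stated gap bound and $\|h\|\le3/K$. In the original coordinates, $\tilde y$ is thus within distance $24$ of $x^*$. Lemma 3.2 shows that the returned $q$ satisfies $q(x^*)\le f^*$. The surplus does not depend on $q$.

If $\gamma<1$, then $\lambda\ge2\mu$ and $\|h_{\lambda/2}\|>\lambda/4$. Since $\|h^0_{\lambda/2}\|\le2\|h^0_\lambda\|$, (8) gives $\|h_\lambda\|\ge3\lambda/40\ge3\mu/20$. Hence $\sigma\ge\mu^3/120\ge\Delta$, because $E^2K^7\ge5$. ∎

We also need the cost of reaching (7). Suppose $H+\lambda B\preceq\xi\lambda B$. Once the relative error in the energy norm is at most $1/(5\xi)$, the residual is at most $\frac\lambda5\|h^0_\lambda\|_B$ and $\|h_\lambda\|_B\ge\frac45\|h^0_\lambda\|_B$, so (7) holds. By the standard conjugate gradient bound, this takes
$$O\big(\sqrt{\xi'}\log(2\xi)\big)\tag{9}$$
Hessian-vector products, where $\xi'$ is the condition number after preconditioning.

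*Proof of Theorem 2.3(a).* Correctness follows from Lemmas 4.1 and 4.2. A step calls the oracle only at $x$ and $\tilde y$. Summing $O(E^{-2/7})$ over the epochs gives $O(\kappa^{2/7})$ calls.

A step tries $O(\Lambda)$ values, because $\|\nabla f(x)\|\le21M$ and $\mu\ge1/\kappa$. By (3), $\xi'\le73$, and we may take $\xi=1+M\kappa$. So a step uses $\tilde O(1)$ exchanges and volume $\tilde O(k+1)$, where $k$ is the number of columns of the selected $S$.

Every value tried is at least $\lambda/2$, so $S^\top\nabla^2f(x)S\succeq\lambda I$. Since $\|\tilde y-x\|\le\lambda/2$ and $S^\top S\preceq I$, (2) holds at $p=\tilde y$ with $\delta=\lambda/2$. Take $\alpha=\gamma a$. Using $\mu\le9$ and $a\mu^2=EK^3\ge8E^{1/7}$,
$$\frac{\alpha\delta^2}{\delta+24}=\frac{a\mu}{2}\cdot\frac{\lambda}{\lambda+48}\ge\frac{a\mu^2}{2(\mu+48)}\ge\frac{E^{1/7}}{15}.$$
By Theorem 3.3, the epoch has volume $\tilde O(K+nE^{-1/7})$. Summing over the epochs finishes the proof. ∎

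**Remark 4.3.** A dimension-free bound is also available. Skip line 1, start at $y=0$ and $E=M$, and use plain steps. By (9), this takes $O(\kappa^{2/7}+\log M)$ calls and $\tilde O(D\sqrt{M\kappa})$ rounds. This is essentially the Hessian-vector implementation of [5] run on a tree, and we do not claim it as new.

## 5 Proof of Theorem 2.3(b): Trading Exchanges for Volume

We first show that plain Newton steps suffice when the Hessian is controlled by the optimality gap.

**Lemma 5.1.** *Let $F$ be $\nu$-strongly convex with $1$-Lipschitz Hessian. Suppose that, for some $\Gamma\ge1$ and $\delta\ge\nu$,*
$$\nabla^2F(u)\preceq\Gamma\big(\delta+(F(u)-F^*)^{1/3}\big)I\quad\text{for all }u.\tag{10}$$
*From a point $u_0$ with gap at most $G\le2\delta^3$, one can find a point with gap at most $G/2$. This uses derivatives at $O((\delta/\nu)^{3/7})$ points and $O(\sqrt{\Gamma\delta/\nu}\,\log^2(2\Gamma\delta/\nu))$ Hessian-vector products.*

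*Proof.* Put $\rho=\sqrt{2G/\nu}$ and $\hat F(w)=F(u_0+\rho w)/\rho^3$. Its Hessian is $1$-Lipschitz, its minimizer lies in the unit ball, and it satisfies (10) with $\hat\delta=\delta/\rho$.

Run one epoch on $\hat F$ from $y=0$, with $E=G/\rho^3$ and plain Newton steps. Lemmas 4.1 and 4.2 do not use $M$, so the gap bound is halved. We have $E\le2\hat\delta^3$ and $\hat\delta/E=2\delta/\nu$. Hence $E^{-2}\le2(2\delta/\nu)^3$ and $K=O((\delta/\nu)^{3/7})$.

For a safe $\lambda$, Lemma 4.2 bounds the gap at $x+h_\lambda$ by $5\hat\delta^3\lambda/\mu$. By (10) and $\|h_\lambda\|\le\lambda/2$,
$$\nabla^2\hat F(x)\preceq\big(\tfrac12+3\Gamma\hat\delta/\mu\big)\lambda I.$$
Every value tried is safe or is half of a safe value. So (9) applies with $\xi'\le\xi=O(1+\Gamma\delta/(\nu K^2))$.

Applying (10) at the minimizer gives $\|\nabla\hat F(x)\|\le21(\Gamma\hat\delta+21)$. As $\mu\ge E$, a step tries $O(\log(2\Gamma\delta/\nu))$ values. Multiplying by $64K$ steps gives the claim. ∎

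Fix a center $x$ and a metric $B$, and write $\Phi_\nu=f+\frac\nu2\|\cdot-x\|_B^2$. The next lemma reduces the gap of $\Phi_\nu$ using one sketch.

The geometrically weighted sum along a ray, and Steps 1 and 2 of the proof, are adapted from [7, Lemmas 4.5 and 4.6]. The additional ingredient is the affine function $\ell$. It lets curvature at $p_+$ enter the estimate sequence even when $\nabla f(p_+)$ is large.

**Lemma 5.2.** *Let $1\le L\le\kappa$, $\nu\ge1/\kappa$, $0<r\le L^3\nu$, and $\delta=L^2\nu$. Suppose $\Phi_\nu(p)-\Phi_\nu^*\le\nu r^2$, and let $\hat H$ satisfy (3) for $H=\nabla^2f(p)$. With $\tilde O(L^{6/7})$ oracle calls per agent and $\tilde O(L)$ exchanges of width one, the root can find a point $p_+$ and the gradient of an affine function $\ell$ such that*

1. *$\Phi_\nu(p_+)-\Phi_\nu^*\le0.9\,\nu r^2$ and $\|p_+-p\|_B\le3r$;*
2. *$f-\ell\ge\frac12V(\cdot,p_+)-\frac18V(\cdot,p)$;*
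3. *$\|\nabla\ell\|_{B^{-1}}\le\nu\|p-x\|_B+O(\nu r)$ and $\ell(x)\ge\Phi_\nu^*-O(\nu r^2)$.*

*Proof.* Take $B=I$. Put $\phi=\Phi_\nu-\Phi^*_\nu$, $J=\lceil\Lambda\rceil$ and $\eta=1/(24L^2)$. Note that $\nu r^2\le\delta^3$.

For $0\le j\le J$, let $s_j=\frac34+\frac j{4J}$. Let $w_j=2^{-j-1}$ for $j<J$ and $w_J=2^{-J}$, so that $\sum_jw_j=1$. Writing $y_j=p+s_ju$, define
$$F(u)=\sum_{j=0}^J\frac{w_j}{s_j}\phi(y_j)+\frac\eta2u^\top(H+\delta I)u .$$
A gradient or Hessian-vector product of $F$ costs $O(J)$ exchanges of width one.

*Step 1: $F^*\le\nu r^2/2$.* Let $p+u^\circ$ minimize $\phi$, so $\|u^\circ\|^2\le2r^2$. The function $\varphi(t)=\phi(p+tu^\circ)$ is nonnegative and nonincreasing on $[0,1]$. For $t=1/(2L)$,
$$\nu r^2\ge\varphi(0)-2\varphi(t)+\varphi(2t)\ge t^2\varphi''(0)-t^3\|u^\circ\|^3 .$$
Thus $\|u^\circ\|_H^2\le\varphi''(0)\le4\delta r^2+\sqrt2\,r^3/L\le6\delta r^2$. The quadratic term of $F(u^\circ)$ is at most $4\eta\delta r^2=\nu r^2/6$. By convexity, the sum is at most $\sum_jw_j\frac{1-s_j}{s_j}\nu r^2\le\nu r^2/3$.

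*Step 2: the Hessian of $F$.* For $j<J$ we have $y_j=(1-\tau)y_{j+1}+\tau p$ with $\frac1{4J}\le\tau<1$. By convexity,
$$\phi(y_j\pm v)\le(1-\tau)\phi(y_{j+1})+\tau\phi(p\pm v/\tau).$$
Add the two inequalities, expand around $y_j$ and $p$, and use $\phi\ge0$:
$$v^\top\nabla^2\phi(y_j)v\le\frac{v^\top\nabla^2\phi(p)v}{\tau}+2\phi(y_{j+1})+2\nu r^2+\frac{1+\tau^{-2}}3\|v\|^3 .$$
Choosing $\|v\|^3=\phi(y_{j+1})+\nu r^2$ yields
$$\nabla^2\phi(y_j)\preceq4J(H+\nu I)+O(J^2)\big(\phi(y_{j+1})+\nu r^2\big)^{1/3}I .$$
For $j=J$, use $w_J\nabla^2\phi(y_J)\preceq2^{-J}(M+\nu)I\preceq2\nu I$. Since $w_j\le2w_{j+1}$, we have $\sum_{j<J}w_j\phi(y_{j+1})\le2F(u)$. Concavity of the cube root and Step 1 now give
$$\nabla^2F(u)\preceq O(J^2)\Big[H+\big(\delta+(F(u)-F^*)^{1/3}\big)I\Big].$$

*Step 3: minimizing $F$.* Put $P=I+\hat H/\delta\succeq I$. By (3), $\delta P\preceq H+\delta I\preceq37\delta P$. In the coordinates $P^{1/2}u$, the function $F$ is $(\nu/24)$-strongly convex, has $1$-Lipschitz Hessian, and satisfies (10) with $\Gamma=O(J^2)$. Also $F(0)-F^*\le\frac43\nu r^2\le2\delta^3$.

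In the coordinates $u$, the gradient of $F$ is $O(M+\nu)$-Lipschitz. So $O(\Lambda)$ applications of Lemma 5.1 produce, at the stated cost, a point $u$ with
$$F(u)\le0.6\,\nu r^2,\qquad\|\nabla F(u)\|\le\nu r.$$
Set $p_+=y_0$. Since $w_0/s_0=2/3$, we get $\phi(p_+)\le0.9\,\nu r^2$. Strong convexity gives $\|p_+-p\|\le3r$, and hence $\|u\|\le4r$. This proves claim 1.

*Step 4: the affine function.* Put $v=8\eta u$ and
$$\ell=\sum_jw_jT_{y_j}+\tfrac18(T_{p+v}-T_p).$$
Then
$$f-\ell=\sum_jw_jV(\cdot,y_j)+\tfrac18V(\cdot,p+v)-\tfrac18V(\cdot,p),\tag{11}$$
which proves claim 2.

The vector $\frac18(\nabla f(p+v)-\nabla f(p))$ differs from $\eta Hu$ by at most $\|v\|^2/16=O(r^2/L^4)=O(\nu r)$. Compare $\nabla\ell$ with
$$\nabla F(u)=\sum_jw_j\big(\nabla f(y_j)+\nu(y_j-x)\big)+\eta Hu+\tfrac{\nu}{24}u$$
to obtain
$$\|\nabla\ell+\nu(p-x)\|=O(\nu r).\tag{12}$$

Next, $0\le V(p,y_j)\le\phi(p)+s_j\langle\nabla\phi(y_j),u\rangle$. Multiply by $w_j/s_j\ge w_j$ and sum:
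$$\sum_jw_jV(p,y_j)\le\tfrac43\nu r^2+\langle\nabla F(u),u\rangle=O(\nu r^2).$$
Also
$$V(p,p+v)\le\langle\nabla f(p+v)-\nabla f(p),v\rangle\le128\eta F(u)+\tfrac12\|v\|^3=O(\nu r^2).$$
By (11), $\ell(p)\ge f(p)-O(\nu r^2)$. Together with (12), this gives
$$\ell(x)\ge f(p)+\nu\|p-x\|^2-O\big(\nu r\|p-x\|+\nu r^2\big)\ge\Phi_\nu(p)-O(\nu r^2).$$
This inequality and (12) prove claim 3. ∎

A long step applies Lemma 5.2 while $\nu$ decreases slowly.

> **Algorithm 4: Long Step**, with
> $$K=\lceil\Lambda^3E^{6\theta-2}\rceil,\quad L=E^{2-7\theta},\quad\underline\nu=\frac{\mu}{\Lambda^3},\quad r^2=\frac{\Lambda}{6K^3},\quad\omega=\frac1{40\Lambda^2}.$$
>
> 1. Let $\nu_0$ be the least number $\underline\nu(1+\omega)^j$, $j=0,1,\dots$, that is at least $21M/r$. Set $p_0=x$ and $\ell_0=T_x$.
> 2. For $i=0,1,\dots$, while $\nu_i>\underline\nu$ and $\|p_i-x\|_B<\Lambda r$:
>    - Set $\nu_{i+1}=\nu_i/(1+\omega)$ and $(S_i,\hat H_i)=\mathrm{Sketch}(p_i,B,L^2\nu_{i+1})$.
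>    - Apply Lemma 5.2 at $p_i$ with $\nu_{i+1}$, obtaining $p_{i+1}$ and $\ell_{i+1}$.
> 3. Let $p_N$ be the last point and $\pi_i=\nu_i^{-1}/\sum_{j=0}^N\nu_j^{-1}$. Return
> $$\gamma=\frac{\underline\nu}{\nu_N},\quad\tilde y=p_N,\quad\ell=\sum_{i=0}^N\pi_i\ell_i,\quad q=\ell+\frac18\sum_{i<N}\pi_i\|\cdot-p_i\|^2_{C(p_i,S_i)}.$$

Algorithm 1 does not use the additive constants of $\ell$ and $q$, so the root need not compute them.

**Lemma 5.3.** *In the setting of Lemma 4.1, with $1/\kappa\le E\le1$, the long step is admissible and $N=O(\Lambda^3)$. Let $k$ be the largest number of columns among the $S_i$, or $0$ if $N=0$. The step certifies $k$ directions at rate $\Omega(E^{3-10\theta}/\Lambda^6)$.*

*Proof.* The parameters satisfy $1\le L\le\kappa$, $\underline\nu\ge E$, and
$$r/\underline\nu\le\Lambda^{7/2}K^{-7/2}/E\le L^3,\qquad\Lambda^2\underline\nu r^2=4\Delta,\qquad(\Lambda+3)r\le1/K.$$
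Also $\log(\nu_0/\underline\nu)=O(\Lambda)$, so $N=O(\Lambda/\omega)=O(\Lambda^3)$.

*Lemma 5.2 applies at every stage.* We show by induction that $\Phi_{\nu_i}(p_i)-\Phi^*_{\nu_i}\le0.9\,\nu_ir^2$. For $i=0$, this follows from $\|\nabla f(x)\|_{B^{-1}}\le21M\le\nu_0r$.

For $i<N$, put $\nu=\nu_{i+1}$ and $G=\Phi_\nu(p_i)-\Phi_\nu^*$, and let $p^\circ$ minimize $\Phi_\nu$. Strong convexity gives $\|p^\circ-x\|_B^2\le2\Lambda^2r^2+4G/\nu$. Hence
$$G\le0.9(1+\omega)\nu r^2+\tfrac{\omega\nu}2\|p^\circ-x\|_B^2\le\big(0.9(1+\omega)+\omega\Lambda^2\big)\nu r^2+2\omega G .$$
As $\omega\le\omega\Lambda^2=1/40$, we get $G\le\nu r^2$. Claim 1 of Lemma 5.2 continues the induction. It also gives $\|p_i-x\|_B\le(\Lambda+3)r\le1/K$ for all $i\le N$.

*The output is a step.* By claim 2 and $\pi_{i+1}\le2\pi_i$,
$$f-\ell\ge\tfrac14\sum_{i=0}^N\pi_iV(\cdot,p_i)\ge0 .$$
Each $p_i$ is within distance $24$ of $x^*$, so Lemma 3.2 gives $q(x^*)\le f^*$.

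*The surplus.* The last $\min\{N+1,\lceil1/\omega\rceil\}$ values $\nu_i$ are at most $3\nu_N$. Therefore
$$\sum_i\pi_i\nu_i=\frac{N+1}{\sum_i\nu_i^{-1}}\le3\nu_N\max\{1,\omega(N+1)\}=O(\Lambda)\nu_N .$$
For every $i$, including $i=0$, we have $\|\nabla\ell_i\|_{B^{-1}}=O(\Lambda)\nu_ir$ and $\ell_i(x)\ge\Phi^*_{\nu_N}-O(\nu_ir^2)$. This uses claim 3 and $\Phi^*_{\nu_i}\ge\Phi^*_{\nu_N}$. Averaging gives
$$\|\nabla\ell\|_{B^{-1}}=O(\Lambda^2)\nu_Nr,\qquad\ell(x)\ge f(p_N)+\tfrac{\nu_N}2\|p_N-x\|_B^2-O(\Lambda)\nu_Nr^2 .$$
Since $\mu=\Lambda^3\underline\nu$,
$$\sigma\ge\tfrac{\underline\nu}2\|p_N-x\|_B^2-O(\Lambda)\underline\nu r^2=2\Delta\frac{\|p_N-x\|_B^2}{\Lambda^2r^2}-O(\Delta/\Lambda).$$
The hidden constant does not depend on $c_0$, so the error term is at most $\Delta$ when $c_0$ is large. Thus $\sigma\ge-\Delta$. If $\gamma<1$, the loop stopped with $\|p_N-x\|_B\ge\Lambda r$, and then $\sigma\ge\Delta$.

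*The rate.* Lemma 3.2 gives $\nabla^2q\preceq MI$. Suppose $S_i$ has $k\ge1$ columns. Take $\alpha=\gamma a\pi_i/4$ and $\delta=L^2\nu_{i+1}$, and put $\underline\delta=L^2\underline\nu\le\delta$. Since $\gamma\pi_i\ge\underline\nu/((N+1)\nu_i)$ and $\nu_i\le2\nu_{i+1}$,
$$\frac{\alpha\delta^2}{\delta+24}\ge\frac{a}{8(N+1)}\cdot\frac{\underline\delta^{\,2}}{\underline\delta+24}.$$
Here $\underline\delta\ge E^{1-2\theta}$, so the last fraction is at least $E^{2-4\theta}/25$. Also $a\ge E^{1-6\theta}/(2\Lambda^3)$. The rate follows. ∎

*Proof of Theorem 2.3(b).* Correctness follows from Lemmas 4.1 and 5.3. An epoch has $O(K)$ steps, each with $O(\Lambda^3)$ sketches and applications of Lemma 5.2. It therefore uses $\tilde O(KL^{6/7})=\tilde O(E^{-2/7})$ oracle calls per agent and $\tilde O(KL)=\tilde O(E^{-\theta})$ exchanges.

By Lemma 3.1, Lemma 5.3 and Theorem 3.3, its sketches have volume $\tilde O(K+nE^{-(3-10\theta)})$. Its other exchanges have width one. Summing over the $O(\Lambda)$ epochs and adding the initial exchange finishes the proof. ∎

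## 6 A Lower Bound for Unrestricted Messages

The following bound combines the cubic chain of [6] with the splitting argument of Scaman et al. [11]. We include it to show where Theorem 2.3 is tight.

Call a method *zero-respecting* if the following holds whenever an agent queries its oracle at a point or outputs a point. Each nonzero coordinate of that point must lie in the support of an earlier gradient or Hessian that has had time to reach the agent. The size and content of messages are unrestricted.

Algorithm 1 is zero-respecting. Its test vectors are dense, but $B-I$, $\hat H$ and $C(p,S)$ are supported on coordinates already seen, and hence so are its query points.

**Proposition 6.1.** *For every connected graph of diameter $D\ge1$, integer $t\ge1$ and dimension $n\ge2t$, there is an instance with $\kappa=\Theta(t^{7/2})$ and $M=1$ on which every zero-respecting method needs $tD$ rounds, and $t/2$ oracle calls at some agent.*

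*Proof.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=2\min\{|s|,1\}$. Put $d_j=x_j-x_{j+1}$ for $j<2t$ and $d_{2t}=x_{2t}$. Let
$$f(x)=-x_1+\sum_{j=1}^{2t}\psi(d_j)=\sum_{j=1}^{2t}\big(\psi(d_j)-d_j\big).$$
Each summand has minimum $-2/3$, attained at $d_j=1$. Assumption 2.1 holds with $M_1=8$, $M_2=16$ and $R=(2t)^{3/2}$. Take $\varepsilon=t/2$. A point supported on the first $t$ coordinates has gap at least $2t/3>\varepsilon$.

Choose two agents at distance $D$. Give one the terms $\psi(d_j)$ with odd $j$, and the other the even terms and $-x_1$. All remaining agents hold zero.

Since $\psi'(0)=\psi''(0)=0$, coordinate $j+1$ can first appear only when the owner of term $j$ queries a point with $x_j\ne0$. Consecutive coordinates thus first appear at alternating agents, at least $D$ rounds apart. Reaching coordinate $t+1$ takes $tD$ rounds and at least $t$ calls by these two agents. ∎

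In this class, the oracle count in Theorem 2.3(a) is therefore optimal for $n\ge\kappa^{2/7}$. If also $n\le D\kappa^{1/7}$, its round count is optimal up to logarithms, even against methods with unlimited messages. Sending a whole Hessian at every step achieves that round count only for $n=\tilde O(D)$.

## 7 Discussion and Open Problems

**Related work:** The closest results are [1], for the problem, and [5, 7], for the acceleration and the reuse of Hessians. Agafonov et al. [2] average Hessians by gossip and allow time-varying graphs. Sokolov et al. [12] avoid sending Hessians under statistical similarity. Compressed Hessian updates appear in FedNL [13], and with a global $O(k^{-2})$ rate in [14]. Lemma 3.2 is a local form of the classical cocoercivity argument, and [15, Lemma 5.1] gives a related bound on the Taylor residual. The determinant potential is familiar from the ellipsoid method and the online Newton step [16]. To our knowledge, its use to bound the total sketch rank of an accelerated second-order method is new.

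**The optimal trade-off:** We do not prove that the exponent $3-10\theta$ is optimal. It remains open here whether $\tilde O(\kappa^{2/7})$ oracle calls and $\tilde O(D\kappa^{2/7}+n)$ rounds can be achieved together.

**Other parameter ranges:** Our bounds are logarithmic in $M_1$ and linear in $n$. When $n$ exceeds $D\sqrt{M\kappa}$, the method of Remark 4.3 needs fewer rounds. When $n$ is below $\kappa^{2/7}$, cutting-plane methods are preferable.

**Gossip and constraints:** The method relies on exact, pipelined sums along a fixed tree, whereas [1] uses Laplacian iterations with no distinguished agent. Lemma 3.2 uses convexity around the query point in all directions, so functions defined only on a constraint set are not covered.

## 8 Conclusions

For convex sums with globally Lipschitz gradient and Hessian, the $O(\varepsilon^{-1/3})$ oracle bound of [1] improves to $O(\varepsilon^{-2/7})$ with vector messages and $\tilde O(D\varepsilon^{-2/7}+n\varepsilon^{-1/7})$ rounds. With a polylogarithmic factor more oracle calls, $\tilde O(D\varepsilon^{-3/10}+n)$ rounds suffice. Both bounds follow from keeping transmitted curvature in the estimate sequence. We have not optimized the logarithmic factors or tested the method numerically.
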